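# Bohnenblust-Hille inequalities for arbitrary completely bounded polynomials and for commuting contractions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $P(z)=\sum_{|\alpha|\le d}a_\alpha z^\alpha$ be a polynomial in $n$ variables, and let $\|\widehat P\|_q$ be the $\ell_q$ norm of its coefficients. Bohnenblust and Hille [BH31] proved that

$$\|\widehat P\|_{\frac{2d}{d+1}}\le C_d\|P\|_\infty, \tag{1.1}$$

where $\|P\|_\infty$ is the supremum of $|P|$ on the polydisc and $C_d$ does not depend on $n$. The applications to the Bohr radius [DFO+11, BPSS14] and to learning theory [EI22] depend on how the best constant $C_d$ grows. Its growth was shown to be at most exponential in [DFO+11], subexponential in [BPSS14], and at most polynomial by Pellegrino and Teixeira [PT26], who also proved that $\liminf_d C_d\ge2$. A polynomial bound on the hypercube is given in [Iva26].

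Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos [ADEP25], [Esc, Chapter 6] found that, for homogeneous polynomials, the dependence on $d$ disappears if $\|P\|_\infty$ is replaced by the completely bounded norm. We improve their theorem in two ways. We remove the homogeneity assumption and determine the optimal absolute constant. We also show that their constant one holds for a norm that can be exponentially smaller.

### The completely bounded Bohnenblust-Hille inequality without homogeneity

The completely bounded norm of $P$ is

$$\|P\|_{\rm cb}=\sup\Big\|\sum_{|\alpha|\le d}a_\alpha Z_1^{\alpha_1}\cdots Z_n^{\alpha_n}\Big\|_{\rm op},$$

with $Z_1,\dots,Z_n$ ranging over contractive square matrices of any common size. The cb-BH inequality [Esc, Theorem 6.1 and Corollary 6.10] says that

$$\|\widehat P\|_{\frac{2d}{d+1}}\le\begin{cases}\|P\|_{\rm cb}&\text{if $P$ is $d$-homogeneous},\\ \sqrt{d+1}\,\|P\|_{\rm cb}&\text{if $P$ has degree at most $d$},\end{cases} \tag{1.2}$$

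and that the exponent cannot be lowered. Escudero Gutiérrez, Saucedo and Palazuelos [ESP26] have since obtained the constant one for polynomials that are affine in each of $d$ blocks of variables. The equality cases for multilinear forms are classified in [NPT26]. To our knowledge, $\sqrt{d+1}$ has remained the best bound for arbitrary polynomials.

Our main result replaces this factor by the optimal absolute constant. We call $P$ *multi-affine* if it has degree at most one in each variable, as does the Fourier expansion of any function on $\{-1,1\}^n$.

**Theorem 1.1.** *Let $d\ge1$. Every real or complex polynomial $P$ of degree at most $d$ satisfies*

$$\|\widehat P\|_{\frac{2d}{d+1}}\le\binom{2d}{d}^{\frac1{2d}}\|P\|_{\rm cb}\le 2\,\|P\|_{\rm cb}.$$

*If $P$ is multi-affine, then*

$$\|\widehat P\|_{\frac{2d}{d+1}}\le\sqrt e\,\|P\|_{\rm cb}.$$

*Both $2$ and $\sqrt e$ are optimal. More precisely, over either field, the best constants in degree $d$ converge to $2$ and to $\sqrt e$, respectively, as $d\to\infty$.*

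The factor $\sqrt{d+1}$ in (1.2) comes from a homogenization argument that works for all non-commutative polynomials. In that generality a factor $d^{1/2-o(1)}$ is necessary (Remark 2.5), so a different proof is needed. We attach a weight to each variable, namely the norm of a Hankel matrix of $P$, and we control all the weights at once by an inequality of Bernstein type. The lower bound $2$ comes from the Blaschke-Fejér polynomials of [PT26], which we observe to have completely bounded norm at most one. The lower bound $\sqrt e$ needs a new construction.

### Commuting contractions

It is proposed in [Esc, Section 6.1] to study which norms satisfy a BH inequality with constant one. For a $d$-tensor $T=(T_{\mathbf i})_{\mathbf i\in[n]^d}$, let

$$\|T\|_{\rm cb}=\sup\Big\|\sum_{\mathbf i\in[n]^d}T_{\mathbf i}Z^1_{i_1}\cdots Z^d_{i_d}\Big\|_{\rm op}$$

over all contractive matrices $Z^s_i$. The *Schur-Agler norm* $\|T\|_{\rm SA}$ is the same supremum restricted to families in which all $dn$ matrices commute.

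The homogeneous case of (1.2) is equivalent to the tensor inequality $\|\widehat T\|_{2d/(d+1)}\le\|T\|_{\rm cb}$ [Esc, Theorem 6.6]. Let $\|T\|_{{\rm cb},\pi}$ be the completely bounded norm with the $d$ slots multiplied in the order $\pi$. By the triangle inequality, the tensor inequality extends to the symmetrized norm

$$\|T\|_{\rm sym}=\inf\Big\{\sum_\pi\|T_\pi\|_{{\rm cb},\pi}:T=\sum_\pi T_\pi\Big\}.$$

Clearly $\|T\|_\infty\le\|T\|_{\rm SA}\le\|T\|_{\rm sym}\le\|T\|_{\rm cb}$. We show that commuting matrices already give the constant one.

**Theorem 1.2.** *Every real or complex $d$-tensor satisfies*

$$\|\widehat T\|_{\frac{2d}{d+1}}\le\|T\|_{\rm SA}.$$

*Moreover, for $d=5k$ there is a real $d$-tensor with $\|T\|_{\rm SA}\le1$ and $\|T\|_{\rm sym}\ge(4/3)^k$.*

The constant and the exponent are optimal, because they are optimal for the larger norm $\|T\|_{\rm cb}$.

### Learning

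Combined with the algorithm of Eskenazis and Ivanisvili [EI22], the two theorems have the following consequence.

**Corollary 1.3.** *The following functions can be learned with $L_2$-error $\varepsilon$ and confidence $1-\delta$ from uniformly random samples.*

1. *Functions $f:\{-1,1\}^n\to\mathbb R$ of degree at most $d$ with $\|f\|_{\rm cb}\le1$, using $O(e^d\varepsilon^{-2(d+1)}d\log(2n/\delta))$ samples.*
2. *$d$-linear forms on $(\{-1,1\}^n)^d$ that are amplitudes of arbitrary $d$-query quantum algorithms, using $O(\varepsilon^{-2(d+1)}d\log(2n/\delta))$ samples.*

In the first part, (1.2) would give $(d+1)^d$ in place of $e^d$. The second part extends [Esc, Corollary 6.2], where the algorithm must query the $d$ blocks one at a time and in a fixed order.

## 2 Bohnenblust-Hille inequality for the completely bounded norm

We first prove a weighted estimate for non-commutative polynomials. We then deduce the inequalities of Theorem 1.1, and finally we prove their optimality.

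We work over $\mathbb C$. Nothing is lost for real coefficients, since $M_m(\mathbb C)$ is isometrically a unital subalgebra of $M_{2m}(\mathbb R)$. Inner products are linear in the second argument, and $S_1$, $S_2$ denote the trace and Hilbert-Schmidt norms.

### A weighted inequality for free polynomials

Let $\mathbb F_n$ be the free group on $X_1,\dots,X_n$, and put $X_0=1$. A *word* is a possibly empty product $w=X_{i_1}\cdots X_{i_k}$ with $i_1,\dots,i_k\in[n]$. We write $|w|=k$, and $|w|_i$ for the number of occurrences of $X_i$. For $\rho\in\mathbb R^n$ we put $\rho_w=\rho_{i_1}\cdots\rho_{i_k}$.

Let $\mathcal W$ be the set of words of length at most $d$. A *free polynomial* of degree at most $d$ is an element $p=\sum_{w\in\mathcal W}c_ww$ of the group algebra $\mathbb C[\mathbb F_n]$, whose involution is given by $w^*=w^{-1}$. We set $c_w=0$ for $|w|>d$, and $\|p\|_{\rm cb}=\sup\|p(Z_1,\dots,Z_n)\|_{\rm op}$ over contractive matrices.

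**Theorem 2.1.** *Let $p=\sum_wc_ww$ be a free polynomial of degree at most $d$ with $\|p\|_{\rm cb}\le1$. There is $\rho\in[0,1]^n$ with $\sum_i\rho_i\le d$ such that $\rho_w>0$ whenever $c_w\ne0$, and*

$$\sum_{w:\,c_w\ne0}|c_w|^2\rho_w^{-1/d}\le1. \tag{2.1}$$

*Consequently,*

$$\|\widehat p\|_{\frac{2d}{d+1}}\le\Big(\sum_{w:\,c_w\neq0}\rho_w\Big)^{\frac1{2d}}. \tag{2.2}$$

We will use a factorization of $p$ into exactly $d$ linear factors. It combines McCullough's non-commutative Fejér-Riesz theorem [McC01] with the degree-lowering step familiar from quantum signal processing (see [NKK+23, LW24]). We claim no novelty for it and include a proof for completeness.

**Lemma 2.2.** *Let $p$ be as in Theorem 2.1. There are a finite-dimensional Hilbert space $\mathcal K$, unit vectors $\xi,\eta\in\mathcal K$ and, for each $s\in[d]$, orthogonal projections $\Pi_{s,0},\dots,\Pi_{s,n}$ on $\mathcal K$ summing to the identity, such that*

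$$p=\eta^*L_1\cdots L_d\,\xi,\qquad L_s=\sum_{i=0}^n\Pi_{s,i}X_i .$$

*Each $L_s$ satisfies $L_s^*L_s=L_sL_s^*=1$.*

*Proof.* We first complete $p$ to an isometric column. Consider the map $G\mapsto\sum_{v,w\in\mathcal W}G_{vw}v^{-1}w$. Let $\mathcal V$ be the image of the Hermitian matrices and $\mathcal C$ the image of the positive semidefinite ones. The coefficient of $1$ in the image of $G$ is $\operatorname{Tr}G$, so the convex cone $\mathcal C$ is closed.

Suppose that $1-p^*p\notin\mathcal C$. Then some real linear functional $\ell$ on $\mathcal V$ is non-negative on $\mathcal C$ and has $\ell(p^*p)>\ell(1)$. Extend $\ell$ complex-linearly. The form $\langle f,g\rangle=\ell(f^*g)$ on the span of $\mathcal W$ is positive semidefinite, and the quotient by its null space is a finite-dimensional Hilbert space.

Since $(X_if)^*(X_if)=f^*f$, the rule $[f]\mapsto[X_if]$ defines an isometry on the classes of polynomials of degree less than $d$. Extend it by zero on the orthogonal complement to a contraction $Z_i$. Then $p(Z)[1]=[p]$, so $\ell(p^*p)\le\ell(1)$, a contradiction.

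Hence $1-p^*p=\sum_{v,w}\langle g_v,g_w\rangle v^{-1}w$ for some vectors $g_w\in\mathbb C^{\mathcal W}$. Put $\mathcal K=\mathbb C\oplus\mathbb C^{\mathcal W}$, $\eta=1\oplus0$ and $F=\sum_w(c_w\oplus g_w)w$. Then $F^*F=1$ and $p=\eta^*F$.

Now let $F=\sum_wF_ww$ be any $\mathcal K$-valued free polynomial of degree at most $k$, where $k\ge1$, with $F^*F=1$. Let $w$ be a word of length $k$ that starts with $X_i$, and let $v$ be a word that does not start with $X_i$. Then $v^{-1}w$ is reduced and different from $1$. If $v'^{-1}w'=v^{-1}w$ for words $v',w'$, then $v'=tv$ and $w'=tw$ for some word $t$, and $|w'|\le k$ forces $t$ to be empty. Comparing the coefficients of $v^{-1}w$ in $F^*F=1$ therefore gives

$$\langle F_v,F_w\rangle=0 .$$

For $i\in[n]$, let $\Pi_i$ project onto the span of those $F_w$ for which $|w|=k$ and $w$ starts with $X_i$. By the last display, these projections are mutually orthogonal, and $\Pi_iF_v=0$ unless $v$ starts with $X_i$. The projection $\Pi_0=\mathrm{Id}-\sum_{i\in[n]}\Pi_i$ annihilates every $F_w$ with $|w|=k$. Thus $L=\sum_{i=0}^n\Pi_iX_i$ is unitary, and

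$$F'=L^*F=\Pi_0F+\sum_{i\in[n]}X_i^{-1}\Pi_iF$$

is a free polynomial of degree at most $k-1$ with $F'^*F'=1$ and $F=LF'$. After $d$ such steps we reach a constant unit vector $\xi$. □

The key lemma concerns the Hankel matrices

$$H_i=(c_{vX_iw})_{v,w\in\mathcal W},\qquad i\in[n].$$

For block-multilinear polynomials, the trace norms of the corresponding slices were bounded in [ESP26, Remark 3.2]. The second sum in (2.3) vanishes in the homogeneous case, and it is what gives the sharp constants in general.

**Lemma 2.3.** *Let $p$ be as in Theorem 2.1. Then $\|H_i\|_{\rm op}\le1$ for every $i\in[n]$, and*

$$\sum_{i\in[n]}\|H_i\|_{S_1}+\sum_{w\in\mathcal W}(d-|w|)\,|c_w|^2\le d. \tag{2.3}$$

*Proof.* Let $H=(c_{vw})_{v,w\in\mathcal W}$. Let $Z_i$ be left translation by $X_i$ on $\ell_2(\mathbb F_n)$, compressed to the span of the $\delta_g$ with $g$ of reduced length at most $2d$. For $v,w\in\mathcal W$ we have $\langle\delta_v,p(Z)\delta_{w^{-1}}\rangle=c_{vw}$. Hence $\|H\|_{\rm op}\le1$. The non-zero rows of $H_i$ form a submatrix of $H$, so $\|H_i\|_{\rm op}\le1$.

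Take the factorization of Lemma 2.2. For $s\in[d]$, let $A_s$ be the matrix whose row $v$ is the coefficient of $v$ in $\eta^*L_1\cdots L_{s-1}$. Let $B_s$ be the matrix whose column $w$ is the coefficient of $w$ in $L_{s+1}\cdots L_d\,\xi$. Taking the coefficient of $1$ in

$$(L_{s+1}\cdots L_d\,\xi)^*(L_{s+1}\cdots L_d\,\xi)=1$$

gives $\|B_s\|_{S_2}=1$, and likewise $\|A_s\|_{S_2}=1$. For $0\le i\le n$ define

$$K_i=\sum_{s\in[d]}A_s\Pi_{s,i}B_s .$$

By Hölder's inequality for Schatten norms and Cauchy-Schwarz in $i$,

$$\sum_{i=0}^n\|K_i\|_{S_1}\le\sum_{s\in[d]}\sum_{i=0}^n\|A_s\Pi_{s,i}\|_{S_2}\|\Pi_{s,i}B_s\|_{S_2}\le\sum_{s\in[d]}\|A_s\|_{S_2}\|B_s\|_{S_2}=d. \tag{2.4}$$

It remains to identify the matrices $K_i$. For $\mathbf j\in\{0,\dots,n\}^d$ put $\gamma_{\mathbf j}=\eta^*\Pi_{1,j_1}\cdots\Pi_{d,j_d}\xi$. Then $c_u$ is the sum of $\gamma_{\mathbf j}$ over all $\mathbf j$ with $X_{j_1}\cdots X_{j_d}=u$. The entry $K_i(v,w)$ is the sum of $\gamma_{\mathbf j}$ over all pairs $(\mathbf j,s)$ with

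$$X_{j_1}\cdots X_{j_{s-1}}=v,\qquad j_s=i,\qquad X_{j_{s+1}}\cdots X_{j_d}=w .$$

If $i\ge1$, each $\mathbf j$ with product $vX_iw$ occurs for exactly one $s$, the position of its $(|v|+1)$-th non-zero entry. So $K_i=H_i$.

For $i=0$, note that each $\mathbf j$ with product $u$ has exactly $d-|u|$ zero entries. So $\sum_{vw=u}K_0(v,w)=(d-|u|)c_u$, and trace duality gives

$$\sum_u(d-|u|)|c_u|^2=\sum_{v,w}\overline{c_{vw}}\,K_0(v,w)\le\|H\|_{\rm op}\|K_0\|_{S_1}\le\|K_0\|_{S_1}.$$

Substituting these two facts in (2.4) proves (2.3). □

We now use the operator norms of the $H_i$ as weights. Operator norms of slices play a related role for multilinear forms in [NPT26, Lemma 3.2].

*Proof of Theorem 2.1.* Let $\rho_i=\|H_i\|_{\rm op}$. Lemma 2.3 gives $\rho_i\le1$ and $\sum_i\rho_i\le d$. A word $u$ can be written as $vX_iw$ in exactly $|u|_i$ ways, so

$$\sum_w|w|_i\,|c_w|^2=\|H_i\|_{S_2}^2\le\rho_i\|H_i\|_{S_1}. \tag{2.5}$$

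In particular, a variable with $\rho_i=0$ does not occur in $p$, and we discard it.

Apply the AM-GM inequality to $d$ numbers, consisting of $d-|w|$ ones and $|w|_i$ copies of $1/\rho_i$ for each $i$. This gives

$$\rho_w^{-1/d}\le\frac1d\Big(d-|w|+\sum_i\frac{|w|_i}{\rho_i}\Big).$$

Multiply by $|c_w|^2$ and sum over $w$. By (2.5) and (2.3), the result is at most $1$, which is (2.1). Finally, Hölder's inequality yields

$$\sum_{c_w\ne0}|c_w|^{\frac{2d}{d+1}}\le\Big(\sum_{c_w\ne0}|c_w|^2\rho_w^{-1/d}\Big)^{\frac d{d+1}}\Big(\sum_{c_w\ne0}\rho_w\Big)^{\frac1{d+1}},$$

and (2.2) follows. □

### cb-BH inequality for arbitrary polynomials

*Proof of the inequalities in Theorem 1.1.* Assume that $\|P\|_{\rm cb}=1$, and apply Theorem 2.1 to $p=\sum_\alpha a_\alpha X_1^{\alpha_1}\cdots X_n^{\alpha_n}$. Each multi-index corresponds to a single word, so

$$\|\widehat P\|_{\frac{2d}{d+1}}^{2d}\le\sum_{\alpha:\,a_\alpha\neq0}\rho^\alpha. \tag{2.6}$$

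Since $\rho_i\le1$, we have $\sum_i\rho_i^k\le d$ for every $k\ge1$. Therefore the power series

$$\sum_\alpha\rho^\alpha t^{|\alpha|}=\prod_i\frac1{1-\rho_it}=\exp\Big(\sum_{k\ge1}\frac{t^k}k\sum_i\rho_i^k\Big)$$

is dominated, coefficient by coefficient, by $\exp(d\sum_kt^k/k)=(1-t)^{-d}$. It follows that

$$\sum_{|\alpha|\le d}\rho^\alpha\le\sum_{k=0}^d\binom{d+k-1}{k}=\binom{2d}d\le4^d .$$

If $P$ is multi-affine, the right-hand side of (2.6) is at most $\prod_i(1+\rho_i)\le e^d$. □

**Remark 2.4.** The proof works equally well if the factors of each monomial are multiplied in an arbitrary order, chosen separately for each monomial. It also recovers the constant one in (1.2). For a $d$-linear form with blocks of variables $I_1,\dots,I_d$, the right-hand side of (2.6) is at most $\prod_s\sum_{i\in I_s}\rho_i$, which is at most $1$ by AM-GM.

Moreover, (2.3) and the equality in (2.5) give

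$$\sum_{i\in[n]}\Big(\sum_\alpha\alpha_i|a_\alpha|^2\Big)^{1/2}\le d\,\|P\|_{\rm cb}.$$

This extends the optimal root-influence inequality [ESP26, Theorem 1.3], which builds on [BSW22, Esc24], from block-multilinear polynomials to all polynomials.

**Remark 2.5.** No absolute constant works for all free polynomials. Write the unitary Fourier matrix of order $d+1$ as $\left(\begin{smallmatrix}a&B\\C&D\end{smallmatrix}\right)$ with $a$ a scalar, and let $X=\operatorname{diag}(X_1,\dots,X_d)$. The transfer function $a+BX(1-DX)^{-1}C$ has norm at most one on strict contractions. Its coefficient at $w$ has modulus $(d+1)^{-(|w|+1)/2}$.

Multiplying this coefficient by $(1-|w|/(d+1))_+$ gives a Fejér mean $p$ of degree $d$ with $\|p\|_{\rm cb}\le1$. With $q=2d/(d+1)$, the words of length $d-j$ contribute

$$\Big(\frac{j+1}{d+1}\Big)^{q}\Big(\frac d{d+1}\Big)^{d-j}(d+1)^{-\frac j{d+1}}$$

to $\|\widehat p\|_q^q$. Summing over $j\le d/\log d$ shows that $\|\widehat p\|_q\ge c\sqrt{d/\log^3d}$ for large $d$, with $c>0$ absolute.

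### Optimality of the constants

Let $\mathrm B_d$ be the best constant in the cb-BH inequality for real polynomials of degree at most $d$, and let $\mathrm B_d^{\rm ma}$ be the best constant for real multi-affine ones. To finish the proof of Theorem 1.1, we must show that $\liminf_d\mathrm B_d\ge2$ and $\liminf_d\mathrm B_d^{\rm ma}\ge\sqrt e$.

Both bounds use the following vector-valued version of the Fejér truncation in [PT26]. The completely bounded norm of an absolutely summable power series is defined as for polynomials.

**Lemma 2.6.** *Fix $D\in\mathbb N$ and $\beta>0$. For each $N$, let $G_N=\sum_\alpha g_\alpha z^\alpha$ be an absolutely summable power series in finitely many variables, with $g_\alpha\in\mathbb R^D$ and $\sum_\alpha\|g_\alpha\|^2=1$. Assume that each coordinate of $G_N$ has completely bounded norm at most one. Assume also that, when $\alpha$ is drawn with probability $\|g_\alpha\|^2$,*

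$$\frac{|\alpha|}N\to1\qquad\text{and}\qquad-\frac1N\log\|g_\alpha\|^2\to\beta$$

*in probability as $N\to\infty$. Then $\liminf_d\mathrm B_d^2\ge e^\beta/D$. If the $G_N$ are multi-affine, the same bound holds for $\mathrm B_d^{\rm ma}$.*

*Proof.* Fix $0<\varepsilon<1$. Given $d$, put $N=\lfloor d/(1+\varepsilon)\rfloor$ and $m=\lfloor\varepsilon N\rfloor$. For large $d$, the set

$$\Lambda=\big\{\alpha:\ \big||\alpha|-N\big|\le\varepsilon m,\ \ \|g_\alpha\|^2\le e^{-(\beta-\varepsilon)N}\big\}$$

has probability at least $1-\varepsilon$. So some coordinate $G=\sum_\alpha b_\alpha z^\alpha$ of $G_N$ satisfies $\sum_{\alpha\in\Lambda}b_\alpha^2\ge(1-\varepsilon)/D$. Define

$$P(z)=\sum_\alpha\Big(1-\frac{\big||\alpha|-N\big|}m\Big)_+b_\alpha z^\alpha,$$

which has degree at most $N+m\le d$. The Fejér kernel $\Phi(\theta)=\sum_k(1-|k|/m)_+e^{ik\theta}$ is non-negative with mean one, and

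$$P(Z)=\frac1{2\pi}\int_0^{2\pi}\Phi(\theta)e^{-iN\theta}G(e^{i\theta}Z)\,d\theta .$$

Hence $\|P\|_{\rm cb}\le1$. With $q=2-2/(d+1)$, we have

$$\|\widehat P\|_q^q\ge(1-\varepsilon)^2\sum_{\alpha\in\Lambda}|b_\alpha|^q\ge\frac{(1-\varepsilon)^3}D\exp\Big(\frac{(\beta-\varepsilon)N}{d+1}\Big).$$

Let $d\to\infty$ and then $\varepsilon\to0$. □

*Proof that $2$ is optimal.* Let $b(z)=(z-2^{-1/2})/(1-2^{-1/2}z)$ and $G_N(z)=b(z_1)\cdots b(z_N)$. By von Neumann's inequality, each factor of $G_N(Z)=b(Z_1)\cdots b(Z_N)$ is a contraction, so $\|G_N\|_{\rm cb}\le1$.

The square of the $k$-th Taylor coefficient of $b$ is $2^{-k-1}$. Thus $g_\alpha^2=2^{-N-|\alpha|}$, and the $\alpha_i$ are independent geometric variables of mean one. By the law of large numbers, Lemma 2.6 applies with $D=1$ and $\beta=\log4$. □

For multi-affine polynomials we modify the Hadamard chains of [Esc, Theorem 6.11] so that they skip a random number of blocks at each step. The next lemma provides the transition matrices.

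**Lemma 2.7.** *For every $\lambda<e$ there are $M,R\in\mathbb N$, an orthogonal $M\times M$ matrix $U$, and non-zero orthogonal projections $E_1,\dots,E_R$ on $\mathbb R^M$ summing to the identity, with the following properties. If $\nu_k=\operatorname{rank}(E_k)/M$, then every entry of $UE_k$ has square $\nu_k/M$. Moreover, the mean $\mu=\sum_kk\nu_k$ and the entropy $h=-\sum_k\nu_k\log\nu_k$ satisfy $e^h/\mu>\lambda$.*

*Proof.* Let $J$ be a power of two and let $\varepsilon>0$. Real Hadamard matrices exist in all orders $2^a12^b$. The ratio of consecutive numbers of this form tends to one, because $\log12/\log2$ is irrational. So for large $L$ we can choose Hadamard orders $l_1,\dots,l_J$ with $L\le jl_j\le(1+\varepsilon)L$.

Let $A_j$ be a Hadamard matrix of order $l_j$, scaled to be orthogonal. Let $Q_{j,1},\dots,Q_{j,l_j}$ be the rank-one projections onto its columns. Their entries are $\pm1/l_j$. Define $Q_1,\dots,Q_J$ in the same way from a Hadamard matrix of order $J$. On $\mathbb R^M=\mathbb R^J\otimes\mathbb R^{l_1}\otimes\cdots\otimes\mathbb R^{l_J}$, put

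$$\begin{aligned}E_{j,r}&=Q_j\otimes\mathrm{Id}\otimes\cdots\otimes\mathrm{Id}\otimes Q_{j,r}\otimes\mathrm{Id}\otimes\cdots\otimes\mathrm{Id},\\ U&=\sum_{j\in[J]}Q_j\otimes A_1\otimes\cdots\otimes A_{j-1}\otimes\mathrm{Id}\otimes A_{j+1}\otimes\cdots\otimes A_J .\end{aligned}$$

Then $U$ is orthogonal, the $E_{j,r}$ sum to the identity, and $\operatorname{rank}(E_{j,r})/M=1/(Jl_j)$. Every entry of $UE_{j,r}$ has square

$$J^{-2}l_j^{-2}\prod_{j'\ne j}l_{j'}^{-1}=\frac1{Jl_jM}.$$

Enumerate the $E_{j,r}$ as $E_1,\dots,E_R$, in decreasing order of $j$. Then

$$\mu\le\frac1J\sum_j\sum_{j'\ge j}l_{j'}=\frac1J\sum_jjl_j\le(1+\varepsilon)L,\qquad e^h=J\Big(\prod_jl_j\Big)^{1/J}\ge\frac{JL}{(J!)^{1/J}}.$$

Since $J/(J!)^{1/J}\to e$, it suffices to take $J$ large and $\varepsilon$ small. □

*Proof that $\sqrt e$ is optimal.* Take the objects of Lemma 2.7. Put $E_{\ge k}=\sum_{k'\ge k}E_{k'}$ and

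$$\mathcal B=\bigoplus_{k=1}^R\operatorname{ran}E_{\ge k},\qquad D=\dim\mathcal B=M\mu .$$

The first summand is $\mathbb R^M$. For a block of variables $z=(z_1,\dots,z_M)$ define

$$V(z)(\xi_1,\dots,\xi_R)=\Big(\operatorname{diag}(z)\,U\sum_kE_k\xi_k,\ E_{\ge2}\xi_1,\ \dots,\ E_{\ge R}\xi_{R-1}\Big).$$

Since $\|\xi_k\|^2=\|E_k\xi_k\|^2+\|E_{\ge k+1}\xi_k\|^2$, the map $V(1,\dots,1)$ is orthogonal on $\mathcal B$. Also $V(z)=(\operatorname{diag}(z)\oplus\mathrm{Id})V(1,\dots,1)$, so $V(Z)$ is a contraction whenever $Z_1,\dots,Z_M$ are.

Let $\tau=\lfloor\mu N\rfloor$. Take disjoint blocks of variables $z^{(\tau)},\dots,z^{(1)}$, listed in this order, and set

$$G_N=V(z^{(\tau)})\cdots V(z^{(1)})\,(e_1,0,\dots,0).$$

This polynomial is multi-affine. Its coordinates in an orthonormal basis of $\mathcal B$ have completely bounded norm at most one.

Its monomials have the form $z^\alpha=z^{(t_r)}_{x_r}\cdots z^{(t_1)}_{x_1}$ with $0=t_0<t_1<\dots<t_r\le\tau$. Write $k_s=t_s-t_{s-1}$ and $x_0=1$. The coefficient $g_\alpha$ is the scalar $\prod_{s=1}^r(UE_{k_s})(x_s,x_{s-1})$ times the vector $E_{\ge\tau-t_r+1}e_{x_r}$, placed in summand $\tau-t_r+1$. It is zero if $\tau-t_r\ge R$. Since $\|E_ke_x\|^2=\|UE_ke_x\|^2=\nu_k$, we get

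$$\|g_\alpha\|^2=M^{-r}\,\nu_{k_1}\cdots\nu_{k_r}\sum_{k>\tau-t_r}\nu_k .$$

This is the following probability law. Draw $k_1,k_2,\dots$ independently from $\nu$, let $r$ be the largest integer with $k_1+\dots+k_r\le\tau$, and draw $x_1,\dots,x_r$ independently and uniformly from $[M]$. Almost surely the last factor lies in $[\nu_R,1]$. The law of large numbers therefore gives

$$\frac{|\alpha|}N=\frac rN\to1,\qquad-\frac1N\log\|g_\alpha\|^2\to\log M+h$$

in probability. By Lemma 2.6,

$$\liminf_d(\mathrm B_d^{\rm ma})^2\ge\frac{Me^h}{M\mu}>\lambda .$$

As $\lambda<e$ was arbitrary, the proof of Theorem 1.1 is complete. □

## 3 Bohnenblust-Hille inequality for commuting contractions

### The inequality for $d$-tensors

For a $d$-tensor $T$, $s\in[d]$ and $i\in[n]$, write $r_{s,i}=\big(\sum_{\mathbf i:\,i_s=i}|T_{\mathbf i}|^2\big)^{1/2}$. We need the following known inequality [Ble79], [BPSS14, Theorem 2.1].

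**Lemma 3.1** (Blei's inequality)**.** *Every $d$-tensor satisfies*

$$\|\widehat T\|_{\frac{2d}{d+1}}\le\Big(\prod_{s\in[d]}\sum_{i\in[n]}r_{s,i}\Big)^{1/d}.$$

The next lemma strengthens [Esc, Lemma 6.8]. The contractions used there record the indices on one side of slot $s$ and erase those on the other side. We make them commute by allowing any subset of the slots to act before slot $s$. Commuting contractions built from the slices of a trilinear form go back to Varopoulos [Var74]; see also [BP19].

**Lemma 3.2.** *For every $d$-tensor $T$ and every $s\in[d]$, we have $\sum_{i\in[n]}r_{s,i}\le\|T\|_{\rm SA}$.*

*Proof.* The Schur-Agler norm does not change when the slots are permuted, so we may take $s=d$. Put $\phi(\mathbf i)=\overline{T_{\mathbf i}}/r_{d,i_d}$, with $\phi(\mathbf i)=0$ if the denominator vanishes.

Consider a Hilbert space with orthonormal basis $\{e_{\mathbf j},f_{\mathbf j}\}$, where $\mathbf j$ runs over the partial functions from $[d-1]$ to $[n]$, viewed as sets of pairs. For $t<d$ and $i\in[n]$ define

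$$\begin{aligned}Z^t_ie_{\mathbf j}&=e_{\mathbf j\cup\{(t,i)\}}&&\text{if }t\notin\operatorname{dom}\mathbf j,\\ Z^t_if_{\mathbf j}&=f_{\mathbf j\setminus\{(t,i)\}}&&\text{if }(t,i)\in\mathbf j,\\ Z^d_ie_{\mathbf j}&=\sum_{\mathbf k}\phi(\mathbf j\cup\mathbf k,i)f_{\mathbf k},\end{aligned}$$

where $\mathbf k$ runs over the functions with domain $[d-1]\setminus\operatorname{dom}\mathbf j$. In all other cases the basis vector is sent to zero.

For $t<d$, the matrix $Z_i^t$ is a partial isometry. The matrix $Z^d_i$ has one block for each possible domain of $\mathbf j$, and these blocks have mutually orthogonal initial spaces and ranges. The entries of each block are the numbers $\phi(\,\cdot\,,i)$, each listed once, so its Hilbert-Schmidt norm is at most one. Hence all the matrices are contractions.

We check that they commute. Two matrices from the same slot have product zero. Matrices from distinct slots $t,t'<d$ act on different arguments of $\mathbf j$, so they commute. Finally, for $t<d$, both $Z^t_{i'}Z^d_i$ and $Z^d_iZ^t_{i'}$ vanish on every $f_{\mathbf j}$, and on every $e_{\mathbf j}$ with $t\in\operatorname{dom}\mathbf j$. If $t\notin\operatorname{dom}\mathbf j$, both send $e_{\mathbf j}$ to

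$$\sum_{\mathbf k}\phi\big(\mathbf j\cup\{(t,i')\}\cup\mathbf k,i\big)f_{\mathbf k},$$

where now $\mathbf k$ has domain $[d-1]\setminus(\operatorname{dom}\mathbf j\cup\{t\})$.

By construction, $\langle f_\emptyset,Z^1_{i_1}\cdots Z^d_{i_d}e_\emptyset\rangle=\phi(\mathbf i)$. Therefore $\|T\|_{\rm SA}\ge\sum_{\mathbf i}T_{\mathbf i}\phi(\mathbf i)=\sum_ir_{d,i}$. □

Lemmas 3.1 and 3.2 together give the inequality in Theorem 1.2.

### Separation from the symmetrized norm

*Proof of the second part of Theorem 1.2.* Let $A$ be an orthogonal $4\times4$ matrix with entries $\pm1/2$. Define

$$\psi^+_{ijl}=A_{ij}A_{jl},\qquad\psi^-_{ijl}=\psi^+_{jil},\qquad b^\pm=(1,\pm1,0,0),$$

and the $5$-tensors

$$\phi=\sum_\pm b^\pm\otimes\psi^\pm\otimes b^\pm,\qquad S=\phi/16 .$$

Since $b^+\perp b^-$ and $\|\psi^\pm\|_2^2=4$, the coefficientwise pairing is $\langle S,\phi\rangle=2$. We take $T=S^{\otimes k}$, which has $5k$ slots.

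For contractions $X_i,Y_j,Z_l$, we have

$$\psi^+(X,Y,Z)=\operatorname{row}(X_i)\,A\,\operatorname{diag}(Y_j)\,A\,\operatorname{col}(Z_l),$$

which has norm at most $4$. If the contractions commute, then $\psi^-(X,Y,Z)=\psi^+(Y,X,Z)$ obeys the same bound. Now

$$S(U,X,Y,Z,V)=\sum_\pm\frac{U_1\pm U_2}2\cdot\frac{\psi^\pm(X,Y,Z)}4\cdot\frac{V_1\pm V_2}2 .$$

By the parallelogram identity, the left factors form a contractive row and the right factors form a contractive column. So $\|S\|_{\rm SA}\le1$, and hence $\|T\|_{\rm SA}\le1$.

For the lower bound, call a tensor $\theta$ a *moment tensor* for an order $\pi$ of its slots if

$$\theta_{\mathbf i}=\langle\eta,Z^{\pi(1)}_{i_{\pi(1)}}Z^{\pi(2)}_{i_{\pi(2)}}\cdots\,\xi\rangle$$

for some contractions and unit vectors. In that case $|\langle T',\theta\rangle|\le\|T'\|_{{\rm cb},\pi}$ for every $T'$, when $\theta$ is real. We use two facts.

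- A tensor product is a moment tensor for $\pi$ if each factor is one for the order induced on its slots. Indeed, we can let the contractions act on separate tensor factors.
- A $3$-tensor $\theta$ is a moment tensor if the slices obtained by fixing the middle index are contractions. Indeed, $\theta_{ijl}=\langle e_1,(e_1e_i^*)\,\theta_{\cdot j\cdot}\,(e_le_1^*)e_1\rangle$.

The slices of $\psi^+$ have operator norm $1$ when the second index is fixed, and $1/2$ when either of the other indices is fixed. For $\psi^-$ the exceptional index is the first. So, whichever slot is placed in the middle, both $\psi^+$ and $\psi^-$ are moment tensors, and at least one of them is half of a moment tensor. The vectors $b^\pm$ are moment tensors as well.

Thus for every order we can write $\phi=\theta+\frac12\theta'$ with $\theta,\theta'$ real moment tensors. Expanding the tensor power gives

$$|\langle T',\phi^{\otimes k}\rangle|\le(3/2)^k\|T'\|_{{\rm cb},\pi}$$

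for every $T'$ and every order $\pi$ of the $5k$ slots. Therefore $2^k=\langle T,\phi^{\otimes k}\rangle\le(3/2)^k\|T\|_{\rm sym}$. □

**Remark 3.3.** For a homogeneous polynomial, Theorem 1.2 applies to the tensor that carries its coefficients on the non-decreasing multi-indices. It does not hold with the Schur-Agler norm of the polynomial itself. Indeed,

$$P=z_1^2+2z_1z_2-z_2^2=z^{\mathsf T}\begin{pmatrix}1&1\\1&-1\end{pmatrix}z$$

has norm at most $2\sqrt2$ on commuting contractions, while $\|\widehat P\|_{4/3}>3$. We do not know whether some absolute constant works for the Schur-Agler norm of all polynomials.

## 4 Learning low-degree functions and quantum query algorithms

We recall the argument of [EI22]. Let $f$ be a function on the hypercube with $|f|\le1$ and $\|\widehat f\|_q\le B$, where $q=2d/(d+1)$. Suppose that its Fourier support lies in a known set of size at most $(n+1)^d$.

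By Hoeffding's inequality and a union bound, $O(\gamma^{-2}d\log(2n/\delta))$ samples estimate all these coefficients within $\gamma$, with probability at least $1-\delta$. Keep only the estimates of modulus at least $2\gamma$. A coefficient that is kept has modulus at least $\gamma$, and one that is discarded has modulus at most $3\gamma$. So the squared $L_2$-error is at most $(3\gamma)^{2-q}B^q$. Choosing $3\gamma=\varepsilon^{d+1}B^{-d}$, we learn $f$ with error $\varepsilon$ from

$$O\big(B^{2d}\varepsilon^{-2(d+1)}d\log(2n/\delta)\big) \tag{4.1}$$

samples.

*Proof of Corollary 1.3.* In the first case $|f|\le\|f\|_{\rm cb}\le1$, and Theorem 1.1 allows $B=\sqrt e$ in (4.1).

In the second case the amplitude is

$$f(x)=\langle v|U_dO_xU_{d-1}\cdots U_1O_xU_0|\psi_0\rangle,$$

where $O_x=\operatorname{diag}(1,x)\otimes\mathrm{Id}$ queries the whole input $x\in\{-1,1\}^{dn}$. This formula defines a polynomial $f(z)$ of degree at most $d$, whose norm on commuting contractions is at most one.

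By assumption, $f$ agrees on the hypercube with a $d$-linear form $T$. Reducing by $x_i^2=1$ does not change the coefficients of the square-free monomials of degree $d$. So $T$ is the part of $f(z)$ that has degree one in each block, that is,

$$T(z^1,\dots,z^d)=\int_{\mathbb T^d}f(\omega_1z^1,\dots,\omega_dz^d)\,\overline{\omega_1\cdots\omega_d}\,d\omega .$$

Hence $\|T\|_{\rm SA}\le1$, and Theorem 1.2 allows $B=1$ in (4.1). □
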